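# The Critical Step Size for Generalization of Momentum-Based Stochastic Controlled Weight Averaging under Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) bounded the generalization error of the federated algorithms FedSWA and FedMoSWA. Their theorem requires full participation and step sizes that shrink with the number of rounds, and its bounds grow with data heterogeneity. We remove these restrictions. We also determine, up to absolute constants, the largest step size at which FedMoSWA, as implemented, generalizes on smooth convex losses. Suppose that a fraction $p$ of the $m$ clients is sampled in each round and that the server momentum is $\gamma$. The critical effective step size is of order $1/(\beta\Lambda)$, where $\beta$ is the smoothness constant and
$$\Lambda=1+\frac1\gamma\left(\frac{|\gamma-p|}{\gamma+p}+\frac1{\sqrt m}\right).$$
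Below it, our bound involves neither heterogeneity nor a Lipschitz constant, and it is uniform in the number of rounds for strongly convex losses. Above it, the worst-case generalization error grows exponentially with the number of rounds. For non-convex losses, in the step-size range of Liu et al., we find the worst-case error including its leading constant.

## 1 Introduction

In federated learning (FL), clients with different data distributions train a common model. FedMoSWA (Liu et al., 2025) corrects each local step using two memories. One is a control variable stored by the client, and the other is a moving average of such variables stored by the server.

Consider $m$ clients with $n$ samples each, $K$ local steps and $T$ rounds. Theorem 5.1 of Liu et al. assumes full participation and local steps of at most $1/(\beta KT)$. For non-convex losses it states
$$\varepsilon_{\rm gen}\le\frac{2L}{mn\beta}e^{1+1/T}(\tilde cL+\sigma_g+\tilde c\sigma),\qquad \tilde c=1+\frac{(2+1/(KT))^{K-1}}T.\tag{1}$$
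Here $L$ is a Lipschitz constant, $\sigma_g$ measures heterogeneity, and $\sigma^2$ bounds the gradient variance within a client. Their strongly convex bound has the same restrictions. They leave the elimination of heterogeneity as future work.

Under these restrictions the sum of all step sizes is at most $1/\beta$, which is generally too small for convergence. The theorem also concerns Option I of the control update, whereas their experiments use Option II, mostly with client sampling. Over long runs the two memories matter: they forget at different rates, and they can amplify the effect of a single sample even when every loss is convex. We determine when this happens.

**Table 1.** Generalization error of FedMoSWA. Here $\tilde\eta$ is the effective step size of a round, and $\tau$ and $\Phi_T$ are defined in Section 5.

| Result | Losses | Participation | Step size | Error |
|---|---|---|---|---|
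| Liu et al. | non-convex, Lipschitz | full | $\beta\tilde\eta\le1/T$ | at most (1) |
| Theorem 1 | convex or strongly convex | any $p$ | $\beta\tilde\eta\Lambda\le1/135$ | $O\big(\frac{\sigma^2\tau}{mn}(1+\frac{\beta\tau}{mn})\big)$ |
| Theorem 2 | convex | any $p$ | $\beta\tilde\eta\Lambda\ge200$ | worst case at least $\frac{\sigma^2}{\beta mn}e^{\Omega(T)}$ |
| Theorem 3 | non-convex | any $p$ | $\beta\tilde\eta=O(1/T)$ | worst case $\frac{\sigma^2}{\beta mn}(\Phi_T+o(1))$ |

**Contributions:**

- **Constant step sizes with client sampling.** We bound the error of FedSWA and of both options of FedMoSWA after any number of rounds, under arbitrary heterogeneity.
- **The critical step size.** For Option II our condition is necessary up to an absolute constant, jointly in $\gamma$, $p$ and $m$. The critical step is not monotone in $\gamma$. It has a narrow peak around $\gamma=p$, of relative height up to order $\sqrt m$.
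- **The non-convex worst case.** We replace (1) by $O(\sigma^2/(\beta mn))$, which removes $L$, $\sigma_g$ and the factor $2^K$. For Option II, the exact leading term is smaller than that of FedSWA if and only if $\gamma<p$.

## 2 Related work

**• Heterogeneity Issues in FL:** SCAFFOLD (Karimireddy et al., 2020) adapts the control variables of SAGA (Defazio et al., 2014) to FL. Mangold et al. (2025) prove that it contracts on strongly convex problems under full participation. In SCAFFOLD the server variable always equals the mean of the client variables. In FedMoSWA it does not, and their difference is what produces $\Lambda$.

**• Generalization Analysis of FL:** Besides Liu et al., the closest work is Sun et al. (2024). Their bounds for SCAFFOLD assume full participation, contain a heterogeneity term, and are exponential in the sum of the step sizes even for convex losses. Lei, Sun and Liu (2023) analyze local SGD on a common dataset. Zeng et al. (2024) and Shen et al. (2026) study server momentum and relaxed initialization, respectively, for non-convex losses with decaying steps.

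**• Stability Analysis of Algorithms:** We build on Bousquet and Elisseeff (2002) and Hardt et al. (2016). Variance-dependent bounds appear in Kuzborskij and Lampert (2018). Replacing Lipschitz continuity by smoothness and mean-square stability is due to Lei and Ying (2020). Lei, Wang and Yuan (2026a,b) prove stability of centralized SVRG, SAGA and momentum SGD. These methods have no local steps and do not combine the two memories.

**• Momentum:** Virtual iterates are a standard device (Ghadimi et al., 2015), as are Lyapunov terms for stored gradients (Defazio et al., 2014). Attia and Koren (2021) showed that varying curvature makes Nesterov's method exponentially unstable. Our lower bound uses that idea together with the control-theoretic viewpoint of Lessard et al. (2016). In our construction the curvature also reacts to the history of client sampling.

## 3 Algorithms

### 3.1 Problem Setup

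Client $l\in[m]$ holds $z_{l1},\dots,z_{ln}\sim\mathcal D_l$, and all samples are independent. Assuming that the expectations exist, put
$$F_l=\mathbb E_{z\sim\mathcal D_l}\ell(\cdot;z),\qquad F=\frac1m\sum_lF_l,\qquad\hat F=\frac1{mn}\sum_{l,j}\ell(\cdot;z_{lj}).$$
The generalization error is $\varepsilon_{\rm gen}=|\mathbb E[F(\theta_T)-\hat F(\theta_T)]|$. We use three of the five assumptions of Liu et al.

**Assumption 1.** Every $\ell(\cdot;z)$ has a $\beta$-Lipschitz gradient.

**Assumption 2.** $\mathbb E_{z\sim\mathcal D_l}\|\nabla\ell(\theta;z)-\nabla F_l(\theta)\|^2\le\sigma^2$ for all $l$ and $\theta$.

**Assumption 3 (convex case only).** Every $\ell(\cdot;z)$ is $\mu$-strongly convex, with $\mu\ge0$.

### 3.2 FedSWA and FedMoSWA

Fix positive local steps $\eta_0,\dots,\eta_{K-1}$, a server step $\alpha\ge1$ and a momentum $\gamma\in(0,1]$. This includes the cyclical schedule of Liu et al. Write
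$$h=\sum_k\eta_k,\qquad\pi_k=\eta_k/h,\qquad\tilde\eta=\alpha h,\qquad p=s/m.$$
The model $\theta_0$ is fixed, and the controls $\boldsymbol c_l,\boldsymbol m$ start at zero. Round $t$ draws a uniform $s$-subset $S_t\subseteq[m]$. Each $l\in S_t$ starts from $\theta_{l,0}=\theta_t$ and computes
$$\theta_{l,k+1}=\theta_{l,k}-\eta_k(\boldsymbol g_{l,k}-\boldsymbol c_l+\boldsymbol m),$$
where $\boldsymbol g_{l,k}$ is the average gradient at $\theta_{l,k}$ over a batch $\mathcal B_{l,k}$. The client then replaces $\boldsymbol c_l$ by one of the following:

- **Option I:** the average gradient at $\theta_t$ over a batch $\mathcal B_{l,*}$.
- **Option II:** $\boldsymbol c_l-\boldsymbol m+(\theta_t-\theta_{l,K})/h=\sum_k\pi_k\boldsymbol g_{l,k}$.

Using the new controls, the server sets
$$\theta_{t+1}=\theta_t+\frac\alpha s\sum_{l\in S_t}(\theta_{l,K}-\theta_t),\qquad\boldsymbol m\leftarrow(1-\gamma)\boldsymbol m+\frac\gamma s\sum_{l\in S_t}\boldsymbol c_l.$$
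FedSWA keeps all controls at zero.

Each batch is a uniform subset of $[n]$ of a prescribed size. The data, the sets $S_t$ and the collections of batches of the different rounds are mutually independent. For the analysis, local iterates are defined for all clients before $S_t$ is drawn.

## 4 FL Generalization via leave-one-out stability

Fix a sample $z_{ij}$ and let $\phi=\ell(\cdot;z_{ij})-F_i$. The *reference run*, marked by $\circ$, uses the same algorithmic randomness $\omega$ but replaces $\ell(\cdot;z_{ij})$ by $F_i$. It is independent of $z_{ij}$.

Write $|Y|=\mathbb E[\|Y\|^2\mid\omega]^{1/2}$. Assumption 2 gives $|\nabla\phi(\theta^\circ)|\le\sigma$ at every reference iterate. Let $x,y_{l,k},g_{l,k},c_l,v$ denote the differences of $\theta,\theta_{l,k},\boldsymbol g_{l,k},\boldsymbol c_l,\boldsymbol m$ between the two runs.

**Lemma 1.** Under Assumptions 1 and 2,
$$\varepsilon_{\rm gen}\le\max_{i,j}\mathbb E\big[\|\nabla\phi(\theta_T^\circ)\|\,\|x_T\|+\beta\|x_T\|^2\big].$$

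*Proof.* The signed error is the average of $-\mathbb E\phi(\theta_T)$ over $(i,j)$. Independence gives $\mathbb E\phi(\theta^\circ_T)=0$. Now expand the $2\beta$-smooth function $\phi$ at $\theta_T^\circ$. ∎

A bar denotes the average over all clients, a subscript $S$ the average over the sampled clients, and $+$ the next round. The differences satisfy
$$\begin{aligned}
y_{l,k}&=x-\sum_{k'<k}\eta_{k'}(g_{l,k'}-c_l+v),&G_l&=\sum_k\pi_kg_{l,k},\\
x^+&=x-\tilde\eta(G_S-c_S+v),&v^+&=(1-\gamma)v+\gamma\hat c_S,
\end{aligned}\tag{2}$$
with $c_l^+=\hat c_l$ for $l\in S$ and $c^+_l=c_l$ otherwise. By Lemma 2 in Appendix A, applied to the batch losses of the actual run,
$$g_{l,k}=H_{l,k}y_{l,k}+\xi_{l,k},\qquad
\hat c_l=\begin{cases}H_{l,*}x+\xi_{l,*}&\text{(Option I)},\\G_l&\text{(Option II)}.\end{cases}\tag{3}$$
The matrices $H$ are symmetric and are determined before $S$ is drawn. Their spectra lie in $[-\beta,\beta]$, and in $[\mu,\beta]$ under Assumption 3. The source terms are
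$$\xi_{l,k}=\frac{\mathbf 1\{l=i,\ j\in\mathcal B_{l,k}\}}{\#\mathcal B_{l,k}}\nabla\phi(\theta^\circ_{l,k}),$$
where $\theta^\circ_{l,*}=\theta_t^\circ$.

In round $t$, let $I_t=\mathbf 1\{i\in S_t\}$ and $\Xi_t=\sum_k\pi_k\|\xi_{i,k}\|+\|\xi_{i,*}\|$. The starred term is present only under Option I. Let $q_t$ be the same sum with each $\|\nabla\phi\|$ replaced by $1$. Then $q_t$ depends only on the batches of round $t$, and
$$|\Xi_t|\le\sigma q_t,\qquad q_t\le2,\qquad\mathbb Eq_t\le\frac2n,\qquad\frac1m\sum_l\mathbb E|\xi_{l,k}|\le\frac\sigma{mn}.\tag{4}$$

## 5 Theoretical Analysis

Throughout, $C$ denotes absolute constants.

### 5.1 Generalization Error Analysis for Convex Losses

Define
$$\Lambda=\begin{cases}1&\text{FedSWA},\\ \dfrac{\beta}{\mu\min\{p,\gamma\}}&\text{Option I, with }\mu>0,\\[2mm] 1+\dfrac1\gamma\Big(\dfrac{|\gamma-p|}{\gamma+p}+\dfrac1{\sqrt m}\Big)&\text{Option II}.\end{cases}$$
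For FedSWA take $\gamma=1$ below, and read $1/\mu=\infty$ when $\mu=0$.

**Theorem 1 (Below the critical step size).** Suppose that Assumptions 1–3 hold and $\beta\tilde\eta\Lambda\le1/135$. For every $T$,
$$\varepsilon_{\rm gen}\le C\frac{\sigma^2\tau}{mn}\Big(1+\frac{\beta\tau}{mn}\Big),\qquad
\tau=\sqrt{1+\frac{\beta\tilde\eta}\gamma}\;\min\Big\{\tilde\eta T,\ \frac1\mu+\frac{\tilde\eta}p\Big\}.$$

The square root is at most $\sqrt2$, except possibly for Option II with $\gamma/2<p<2\gamma$. If also $\beta\tilde\eta\le\gamma$, $\mu\tilde\eta\le p$ and $mn\ge\beta/\mu$, then
$$\varepsilon_{\rm gen}\le\frac{C\sigma^2}{\mu mn}\qquad\text{for all }T.$$
A quadratic loss attains this order as $T\to\infty$. For $\mu=0$, a linear loss attains the order $\sigma^2\tilde\eta T/(mn)$ once $T\ge2/\gamma$. Both examples are in Appendix D.

**Theorem 2 (Above the critical step size).** Consider Option II with $\beta h\le1$ and $\beta\tilde\eta\Lambda\ge200$. There are $\lambda>1$ and $T_0$, depending only on $(\beta\eta_k)_k,\alpha,\gamma,s,m$, with the following property. For all $T\ge T_0$, all $n$ and all $\sigma>0$, some problem on $\mathbb R^3$ satisfies Assumptions 1–3 with $\mu=0$ and has
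$$\varepsilon_{\rm gen}\ge\lambda^T\frac{\sigma^2}{\beta mn}.$$

So, in the range $\beta h\le1$, the critical value of $\beta\tilde\eta$ is of order $1/\Lambda$. If $\gamma$ and $p$ differ by a factor of at least two, this is of order $\gamma$, however small $p$ is. If $\gamma=p$, it is of order $\min\{1,s/\sqrt m\}$. In that case the two memories cancel in expectation, and only the noise of client sampling separates them.

### 5.2 Generalization Error Analysis for Non-convex Losses

Let $\kappa_j=1$ for FedSWA, $\kappa_j=2$ for Option I, and
$$\kappa_j=1+(1-p)^j-(1-\gamma)^j$$
for Option II, with $0^0=1$. Define
$$\Phi_0(a)=0,\qquad\Phi_t(a)=a\sum_{r<t}\kappa_{t-1-r}\big(1+\Phi_r(a)\big).$$
Then $\Phi_t$ is nondecreasing in $t$, and $\Phi_T(a)\le e^{2aT}-1$.

**Theorem 3 (Non-convex worst case).** Suppose that $\beta\tilde\eta T\le A$. For FedSWA and for Option II, the supremum over all problems satisfying Assumptions 1 and 2 is
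$$\sup\varepsilon_{\rm gen}=\frac{\sigma^2}{\beta mn}\Big[\Phi_T(\beta\tilde\eta)+O_A\Big(\frac1T+\frac1{mn}\Big)\Big].$$
For Option I the same expression is an upper bound. The implied constant depends only on $A$.

The case $A=\alpha=p=1$ contains the setting analyzed in Theorem 5.1 of Liu et al. An $L$-Lipschitz loss allows $\sigma\le L$, so Theorem 3 implies all four of their bounds up to an absolute constant.

For $T\ge2$, the leading term for Option II increases strictly with $\gamma$. It equals the leading term for FedSWA exactly when $\gamma=p$. If $\beta\tilde\eta=A/T$ and $T\to\infty$, its limit is

- $e^A-1$, the same as for FedSWA, when $\gamma$ and $p$ are fixed;
- $e^{2A}-1$ when $pT\to0$ and $\gamma T\to\infty$;
- $0$ when $\gamma T\to0$ and $pT\to\infty$.

These limits follow from Grönwall's inequality, since $T^{-1}\sum_{j<T}|\kappa_j-\kappa|\to0$ with $\kappa=1,2,0$, respectively.

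## 6 Conclusion

The generalization error of FedMoSWA can be bounded without reference to heterogeneity, including at constant step sizes and under client sampling. The mismatch between its two memories determines the admissible step size.

Some questions remain. We prove that the step-size condition is necessary only for Option II. We do not claim that the factors $\sqrt{1+\beta\tilde\eta/\gamma}$ and $1+\beta\tau/(mn)$, or the term $\tilde\eta/p$, are optimal. Our population risk is that of the $m$ given clients, so generalization to new clients is not covered.

## A Main Lemmas

Dividing the losses by $\beta$ and multiplying the steps by $\beta$ leaves the iterates unchanged. We therefore take $\beta=1$ and write $a=\tilde\eta$, so that $h\le a$. Put
$$\delta=\frac{|\gamma-p|}{\gamma+p},\qquad\Delta=\frac1p-\frac1\gamma.$$

**Lemma 2.** Let $-1\le\mu\le1$ and $(1+\mu)\langle g,y\rangle\ge\|g\|^2+\mu\|y\|^2$. Then $g=Hy$ for a symmetric $H$ with $\mu I\preceq H\preceq I$, depending measurably on $(g,y)$.

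*Proof.* The hypothesis says that $r=g-\frac{1+\mu}2y$ has norm at most $\frac{1-\mu}2\|y\|$. If $r=0$, take $H=\frac{1+\mu}2I$. Otherwise add $\frac{\|r\|}{\|y\|}O$ to this matrix, where $O$ is the identity or the Householder reflection that maps $y/\|y\|$ to $r/\|r\|$. ∎

For $g=\nabla f(\theta+y)-\nabla f(\theta)$, the hypothesis with $\mu=-1$ is $1$-smoothness of $f$. With $\mu\ge0$ it holds whenever $f$ is also $\mu$-strongly convex (Nesterov, 2004, Theorems 2.1.5 and 2.1.12).

For a state $X=(x,(c_l)_l,v)$ define
$$u=\frac{a\bar c}p,\quad w=\frac{av}\gamma,\quad d=u-w,\quad\tilde x=x+d,\quad U=\overline{\|c\|^2},\quad W=\|v\|^2.$$

**Lemma 3.** System (2) satisfies
$$\tilde x^+=\tilde x-aG_S,\quad u^+=u+a(\hat c_S-c_S),\quad d^+=(1-p)d+pa\Delta v-a(c_S-\bar c).\tag{5}$$
With expectation over $S$,
$$\mathbb EU^+=(1-p)U+p\overline{\|\hat c\|^2},\qquad\mathbb EW^+\le(1-\gamma)W+\gamma\overline{\|\hat c\|^2},\tag{6}$$
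$$\mathbb E\|d^+\|^2\le(1-p)\|d\|^2+pa^2\Big(\Delta^2W+\frac U{p^2m}\Big).\tag{7}$$
Starting from the zero state,
$$x_t=-\frac as\sum_{r<t}\sum_{l\in S_r}\Big[G_{l,r}+\big(\mathbf 1\{l\notin S_{r+1}\cup\dots\cup S_{t-1}\}-(1-\gamma)^{t-1-r}\big)\hat c_{l,r}\Big].\tag{8}$$

*Proof.* We have $\bar c^+=\bar c+p(\hat c_S-c_S)$ and $w^+=w+a(\hat c_S-v)$. Hence $d^+=d-a(c_S-v)$. Together with $a\bar c=pd+pav/\gamma$, this gives (5).

Equations (6) and (7) follow from Jensen's inequality and the sampling identity
$$\mathbb E\|c_S-\bar c\|^2=\frac{m-s}{s(m-1)}(U-\|\bar c\|^2)\le\frac Us,\tag{9}$$
whose left side is zero when $m=1$. For (8), unroll $\tilde x$, $u$ and $w$ in $x=\tilde x-u+w$. ∎

## B Generalization Analysis under the Convex Setting

Assume the hypotheses of Theorem 1. Put $\rho=\min\{a\mu,p\}/32$ and $\vartheta=\sqrt{1+a/\gamma}$.

**Lemma 4.** There is a positive definite quadratic form $V(X)=\|X\|_V^2$ with the following properties. Let $X^+$ be one step of (2)–(3) with $\xi=0$ and any fixed symmetric matrices $\mu I\preceq H\preceq I$. Then:

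(a) $\|x\|^2\le3V(X)$.

(b) $\mathbb EV(X^+)\le(1-\rho)^2V(X)$.

(c) $\mathbb E[\|X^+\|_V\mid i\in S]\le C\|X\|_V$.

(d) $\|(x,0,v)\|_V\le C\vartheta(\|x\|+a\|v\|/\gamma)$.

*Proof.* Let $Q=\frac1m\sum_{l,k}\pi_k\|g_{l,k}\|^2$ and $\mathcal E=Q+U+W$. By (2),
$$\frac1m\sum_{l,k}\pi_k\|x-y_{l,k}\|^2\le3h^2\mathcal E.$$
For $g=Hy$ we have $2\langle g,y\rangle\ge\|g\|^2+\mu\|y\|^2$, and therefore
$$2\langle g,x\rangle\ge\|g\|^2+\tfrac\mu2\|x\|^2-\|x-y\|^2-2\|g\|\|x-y\|.$$
Averaging gives $2\langle\bar G,x\rangle\ge Q+\frac\mu2\|x\|^2-5h\mathcal E$. Since $h\le a$, (5) yields
$$\mathbb E\|\tilde x^+\|^2\le\|\tilde x\|^2-aQ-\tfrac{a\mu}2\|x\|^2+6a^2\mathcal E-2a\langle\bar G,d\rangle.\tag{10}$$
System (2)–(3) also gives $\|G_l\|\le2(\|x\|+\|c_l\|+\|v\|)$.

For FedSWA the state is $x$ alone, $d=0$ and $\mathcal E=Q$. These estimates then prove the lemma with $V=\|x\|^2$.

For FedMoSWA we take $V=\|\tilde x\|^2+V'$, where in each case below $\|d\|^2\le2V'$. This implies (a) and $V\le4(\|x\|^2+V')$. For (b) it then suffices to prove
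$$\mathbb EV(X^+)\le V(X)-\tfrac14\min\{a\mu,p\}(\|x\|^2+V').\tag{11}$$
Let $M=W/\gamma+U/p$. Under Option II, (6) gives $\mathbb EM^+\le M+2Q-U-W$.

*Case 1: Option II with $a\le\gamma/45$.* Take $V'=\|u\|^2+bM$ with $b=18a^2/\gamma$. By (5),
$$\mathbb E\|u^+\|^2\le(1-2p)\|u\|^2+2a\langle\bar G,u\rangle+2a^2\mathcal E.$$
Add this to (10). The inner products combine into $2a\langle\bar G,w\rangle\le a^2\mathcal E/\gamma$. So the error terms total at most $9a^2\mathcal E/\gamma=b\mathcal E/2$. Since $5b/2\le a$,
$$\mathbb EV(X^+)\le V(X)-\tfrac{a\mu}2\|x\|^2-2p\|u\|^2-\tfrac b2(U+W).$$
This gives (11), because $U+W\ge\min\{p,\gamma\}M$ and $\gamma\ge a\mu$.

*Case 2: Option II with $a>\gamma/45$.* The condition $a\Lambda\le1/135$ forces $\delta<1/3$, that is, $\gamma/2<p<2\gamma$. Consequently $|\Delta|\le3\Lambda$, $1/(p\sqrt m)\le2\Lambda$ and $90a/p\ge1$.

Take $V'=\frac{90a}p\|d\|^2+bM$ with $b=a/3$. Use (7), (10) and $-2a\langle\bar G,d\rangle\le aQ/45+45a\|d\|^2$. The error terms other than $45a\|d\|^2$ total at most
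$$a\big(6a+\tfrac1{45}+810(a\Lambda)^2\big)\mathcal E\le\tfrac a9\mathcal E\le\tfrac b2\mathcal E.$$
Again $5b/2\le a$, so
$$\mathbb EV(X^+)\le V(X)-\tfrac{a\mu}2\|x\|^2-45a\|d\|^2-\tfrac b2(U+W).$$
This gives (11), because $U+W\ge pM/2$.

*Case 3: Option I.* Let $p_0=\min\{p,\gamma\}$, so that $a\le\mu p_0/135$. Take $V'=14a^2(W/\gamma^2+U/p^2)$. The last two terms of (10) total at most $8a^2Q/p_0+7a^2M$. Since $\|\hat c_l\|\le\|x\|$, (6) gives
$$\mathbb EV'^+\le V'-14a^2M+\frac{28a^2}{p_0}\|x\|^2.$$
Thus $V$ decreases in expectation by at least $\frac{a\mu}4\|x\|^2+\frac{p_0}2V'$, which gives (11).

*Proof of (d).* If $c=0$, then $u=0$ and $d=-w$. In the three cases $V'$ is at most $18\|w\|^2$, $(180a/\gamma+15)\|w\|^2$ and $14\|w\|^2$, respectively.

*Proof of (c).* Write $X^+=Y_0+\sum_{l\in S}Y_l$, where no $Y$ depends on $S$ and
$$Y_l=\Big(-\frac as(G_l-c_l),\ \ \hat c_l-c_l\text{ in position }l,\ \ \frac\gamma s\hat c_l\Big).$$
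The values of $\tilde x$, $u$ and $d$ at $Y_l$ are $-aG_l/s$, $a(\hat c_l-c_l)/s$ and $-ac_l/s$.

In Cases 1 and 2 we have $a^2\le b\le1$, and in Case 2 also $a^2\le ps$. Hence
$$V(Y_l)\le\frac{Cb}s(\|x\|^2+\|c_l\|^2+\|v\|^2)\le CV(X),$$
where we used $\|c_l\|^2/s\le U/p$. In Case 3, $a\le p$ gives
$$V(Y_l)\le Ca^2\Big(\frac{\|x\|^2}{p^2}+\frac{\|c_l\|^2}{p^2m}+\|v\|^2\Big)\le CV(X).$$
A uniform set conditioned to contain $i$ is obtained from an unconditioned one by swapping a uniformly chosen member with $i$ when necessary. The swap changes $\|X^+\|_V$ by at most $C\|X\|_V$. Now (b) gives (c). ∎

**Proof of Theorem 1.** A perturbation of the single control $c_i$ can have a large $V$-norm, so we track it separately.

*Step 1: splitting the system.* Define a private control $c''$, initially zero, by
$$y''_k=-\sum_{k'<k}\eta_{k'}(g''_{k'}-c''),\qquad g''_k=H_{i,k}y''_k+\xi_{i,k},\qquad G''=\sum_k\pi_kg''_k.$$
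When $I_t=1$, replace $c''$ by $\hat c''$, which is $\xi_{i,*}$ for Option I, $G''$ for Option II and $0$ for FedSWA. Since $h\le1/135$,
$$\max\{\|G''\|,\|\hat c''\|\}\le\frac{h\|c''\|+\Xi_t}{1-h}\le\frac{\|c''\|}8+2\Xi_t.\tag{12}$$
Let $X_t$ be the difference state with $c''_t$ subtracted from $c_i$. Let $X_t^+$ be its update with the actual matrices and $\xi=0$. By linearity,
$$X_{t+1}=X_t^++I_t\Big(-\frac as(G''-c_t''),\ 0,\ \frac\gamma s\hat c''\Big).$$
By (d), the last vector has $V$-norm at most $J(\|c''_t\|+\max\{\|G''\|,\|\hat c''\|\})$, where $J=C\vartheta a/s$.

Put $N_t=\|X_t\|_V+3J\|c_t''\|$. Then (12) gives
$$N_{t+1}\le\Gamma_tN_t+8JI_t\Xi_t,\qquad\Gamma_t=\frac{\|X_t^+\|_V+3J(1-I_t/2)\|c''_t\|}{N_t},\tag{13}$$
with $0/0=0$. Let $\mathcal G_t$ be generated by the data, all batches and $S_0,\dots,S_{t-1}$. We have $\mathbb E(1-I_t/2)^2=1-3p/4\le(1-\rho)^2$. Minkowski's inequality, (b) and (c) therefore give
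$$\mathbb E[\Gamma_t^2\mid\mathcal G_t]\le(1-\rho)^2,\qquad\mathbb E[\Gamma_tI_t\mid\mathcal G_t]\le Cp.\tag{14}$$
We also use $\vartheta a\sum_{t<T}(1-\rho)^t\le32\tau$.

*Step 2: the first term in Lemma 1.* By (13), $N_T\le8J\sum_{t<T}Z_t$, where $Z_t=I_t\Xi_t\prod_{t<r<T}\Gamma_r$. This variable vanishes unless $I_tq_t>0$. By Cauchy–Schwarz, (4) and (14),
$$\mathbb E[\|\nabla\phi(\theta^\circ_T)\|Z_t]\le\mathbb E[I_tq_t\|\nabla\phi(\theta_T^\circ)\|^2]^{1/2}\,\mathbb E[Z_t^2/q_t]^{1/2}\le\frac{2p\sigma^2}n(1-\rho)^{T-1-t}.$$
Summing over $t$ and using (a) bounds the first term by $C\sigma^2\tau/(mn)$.

*Step 3: the second term.* Let $\mathsf n_t=(\mathbb EN_t^2)^{1/2}$. Since $|N_t|$ and $q_t$ are independent, (4) gives $\mathbb E[N_t\Xi_t]\le2\sigma\mathsf n_t/n$. It also gives $\mathbb E\Xi_t^2\le4\sigma^2/n$. Squaring (13) and using (14),
$$\mathsf n_{t+1}^2\le(1-\rho)\mathsf n_t^2+\frac{C\vartheta a}{mn}\Big(\sigma\mathsf n_t+\sigma^2\frac{\vartheta a}s\Big).$$
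Here $\vartheta a/s\le C$. Indeed, $\vartheta\le\sqrt2$ outside Case 2. In Case 2, $a\le\gamma\sqrt m$ gives $\vartheta^2a^2\le1+\gamma m\le1+2s$.

Thus $\mathsf n=\max_{t\le T}\mathsf n_t$ satisfies $\mathsf n^2\le\frac{C\tau}{mn}(\sigma\mathsf n+\sigma^2)$. It follows that
$$\mathbb E\|x_T\|^2\le3\mathsf n^2\le C\frac{\sigma^2\tau}{mn}\Big(1+\frac\tau{mn}\Big).$$
Lemma 1 completes the proof. ∎

## C Lower Bound above the Critical Step Size

Assume the hypotheses of Theorem 2. We first find gradient inputs that are positively correlated with the displacement they cause. We then turn them into curvature matrices that amplify perturbations. Finally we realize these matrices by fixed convex losses.

An *input* is a family of real variables $G_{l,t}$, each a function of $S_0,\dots,S_{t-1}$, with
$$\|G\|^2=\sum_t\mathbb E\,\frac1m\sum_lG_{l,t}^2<\infty.$$
It drives (2) from the zero state, with $g_{l,k}=\hat c_l=G_l$. For scalar processes write $\langle f,f'\rangle=\sum_t\mathbb Ef_tf'_t$. Summing (6) and (7) over time gives
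$$\sum_t\mathbb EU_t\le\|G\|^2,\qquad\sum_t\mathbb EW_t\le\|G\|^2,\qquad\|d\|^2\le a^2\Big(\Delta^2+\frac1{p^2m}\Big)\|G\|^2.\tag{15}$$

**Lemma 5.** Some input supported on finitely many rounds $t<N_0$ has $\tilde x_{N_0}=0$ surely and $\langle\bar G,x\rangle>4\|G\|^2$.

*Proof.* Finitely supported inputs with final value $\tilde x=0$ are dense. To see this, truncate an input at time $N_1$ and append $N_2$ rounds of the common value $\tilde x_{N_1}/(aN_2)$. The norm of the appended part tends to zero as $N_2\to\infty$.

For such inputs, telescoping $\tilde x_t^2$ gives $\langle\bar G,\tilde x\rangle=\frac a2\sum_t\mathbb EG_{S_t}^2\ge\frac a2\|\bar G\|^2$. Hence
$$\langle\bar G,x\rangle\ge\mathcal J(G):=\frac a2\|\bar G\|^2-\langle\bar G,d\rangle.$$
By (15), $\mathcal J$ is continuous. Since $200/46>4$, it suffices to prove
$$\sup_{G\ne0}\frac{\mathcal J(G)}{\|G\|^2}\ge\frac{a\Lambda}{46}.\tag{16}$$

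*Common inputs.* Take $G_{l,t}=G_t=\cos(\varphi t)\mathbf 1\{t<N\}$. Then
$$\mathbb Ed_t=a\sum_{j<t}\big[(1-p)^j-(1-\gamma)^j\big]G_{t-1-j}.$$
As $N\to\infty$, the ratio in (16) tends to $a(\frac12+r_\gamma-r_p)$, where
$$r_q=\sum_{j\ge0}(1-q)^j\cos((j+1)\varphi)=\frac{q-y}{q^2+2(1-q)y},\qquad y=1-\cos\varphi.$$
If $\gamma\le p$, take $y=0$. This gives $r_\gamma-r_p=1/\gamma-1/p\ge\delta/\gamma$.

If $\gamma>p$, take $y=\gamma^2$ in the identity
$$r_\gamma-r_p=\frac{(\gamma-p)\,[\,2y+(\gamma+p)y-2y^2-\gamma p\,]}{(\gamma^2+2(1-\gamma)y)(p^2+2(1-p)y)}.$$
The square bracket is nonincreasing in $p$ and is at least $\gamma^2$ at $p=\gamma$. Each factor of the denominator is at most $3\gamma^2$. So $r_\gamma-r_p\ge\delta/(9\gamma)$.

In both cases the supremum is at least $\frac a9(1+\delta/\gamma)$. This proves (16) if $1/(\gamma\sqrt m)\le4(1+\delta/\gamma)$.

*Inputs that react to sampling.* Otherwise, both $\gamma$ and $\delta$ are less than $1/(4\sqrt m)$. Put $\Omega=a/(p\sqrt m)$. Then
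$$p<\tfrac53\gamma<\tfrac12,\qquad|\Delta|\le\frac1{p\sqrt m},\qquad a\Lambda\le\tfrac{25}{12}\Omega.$$
By (15), $\|d\|\le\sqrt2\,\Omega\|G\|$ for every input.

Choose numbers $\varsigma_l$ with mean $0$ and mean square $1$. Let $G^0$ equal $\varsigma_l$ in round $0$ and vanish afterwards, and let $d^0$ be its response. For $t\ge1$, the control $c_{l,t}$ is $\varsigma_l$ times the indicator that $l$ lies in an exchangeable random set. Consequently
$$\mathbb EU_t=p(1-p)^{t-1},\qquad\mathbb E\bar c_t^2\le\mathbb EU_t/m.$$
By (9), $\sum_t\mathbb E(c_{S_t}-\bar c_t)^2\ge(1-p)/s$. These terms are martingale differences after round $0$, whereas $v_t$ depends only on $S_0$. Orthogonality in (5) therefore gives
$$\|d^0\|^2\ge\frac{a^2(1-p)}{sp(2-p)}\ge\frac{\Omega^2}3.$$
Now let $G_{l,t}=G^0_{l,t}-d^0_t/(3\Omega)$. Then $\|G\|^2\le11/9$, and
$$\mathcal J(G)\ge\Big(\frac13-\frac{\sqrt2}9\Big)\frac{\|d^0\|^2}\Omega\ge\frac\Omega{18}.$$
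The ratio is at least $\Omega/22\ge a\Lambda/46$. ∎

**Lemma 6.** There is $\lambda_1>1$ such that the following holds for all large $T$. One can choose symmetric $2\times2$ matrices $0\prec H\prec I$, as functions of $(l,t,k,S_0,\dots,S_{t-1})$, so that (2)–(3) gives $\|\mathbb Ex_T\|\ge\lambda_1^T$. Here the system starts at zero, with all $\xi_{l,k}=-\mathbf e_1$ in round $0$ and $\xi=0$ afterwards.

*Proof.* Take the input of Lemma 5, with local iterates $y_{l,k}$. For $t<N_0$ define
$$\Theta_{l,t}=\max_k\big(G_{l,t}^2-G_{l,t}y_{l,k}\big)+\epsilon_0.$$
By (2), (15) and Cauchy–Schwarz,
$$\sum_{t<N_0}\mathbb E\bar\Theta_t\le(1+3h)\|G\|^2-\langle\bar G,x\rangle+N_0\epsilon_0.$$
Since $h\le1$, this is negative for small $\epsilon_0>0$.

Drive the planar system from $X^*=(\mathbf e_1,0,0)$ with the gradients $\mathbf g_{l,k}=(\epsilon^2\Theta_{l,t},\epsilon G_{l,t})$. Its local iterates are $\mathbf y_{l,k}=(1+O(\epsilon^2),\epsilon y_{l,k})$. So
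$$\langle\mathbf g,\mathbf y\rangle-\|\mathbf g\|^2\ge\epsilon_0\epsilon^2-O(\epsilon^4)\ge0$$
for small $\epsilon$, uniformly over the finitely many histories. By Lemma 2, $\mathbf g=H\mathbf y$ with $0\preceq H\preceq I$.

These matrices define a random linear map of the state over $N_0$ rounds, which we call an *active phase*. Let $P$ be its expectation, and let $\Pi X=(\tilde x,0,0)$. By (5) and Lemma 5,
$$\Pi PX^*=\lambda_0X^*,\qquad\lambda_0=1-a\epsilon^2\sum_t\mathbb E\bar\Theta_t>1.$$

A *rest round* has $H=0$. Its expected map $R$ preserves $\tilde x$, multiplies each $c_l$ by $1-p$, and multiplies $v$ by $1-\gamma$. Thus $R^N\to\Pi$.

Use $H=0$ in round $0$. The resulting mean state $\bar X$ satisfies $\Pi\bar X=aX^*$. Rest for $N$ rounds, and then repeat blocks consisting of one active phase and $N$ rest rounds. Different blocks use independent client samples, so the mean state after $j$ blocks is
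$$Z_j=(R^NP)^jR^N\bar X.$$

Choose $r\in(1,\lambda_0)$ that is not the modulus of an eigenvalue of $\Pi P$. The spectral projection onto eigenvalues of modulus greater than $r$ is continuous near $\Pi P$. At $\Pi P$ it fixes $X^*$. Hence, for large $N$, the corresponding projection of $R^NP$ does not annihilate $Z_0$. It follows that $\|Z_j\|\ge c_0r^j$ for some $c_0>0$. Fix such an $N$, large enough that also
$$\|(R^{N'}-\Pi)P\|\le\tfrac14\qquad\text{for all }N'\ge N.$$

Given $T$, choose $j$ to maximize $\|Z_j\|$ among the block counts that fit into $T$ rounds. For large $T$ we have $j\ge1$. Run $j$ blocks and rest until time $T$. Both $Z_j$ and the final mean state lie within $\|Z_{j-1}\|/4\le\|Z_j\|/4$ of $\Pi PZ_{j-1}$, which has only an $x$-component. Therefore $\|\mathbb Ex_T\|\ge\|Z_j\|/2$, which grows exponentially in $T$.

Finally, replace each $H$ by $(1-2\epsilon')H+\epsilon'I$. For fixed $T$ and small $\epsilon'$, this makes the matrix inequalities strict and loses at most a factor of two. ∎

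**Proof of Theorem 2.** Translate so that $\theta_0=0$, and write $\theta=(\zeta,x)\in\mathbb R\times\mathbb R^2$. Take the matrices of Lemma 6 and let $o=\mathbb Ex_T/\|\mathbb Ex_T\|$.

A *node* is a tuple $\nu=(t,k,S_0,\dots,S_{t-1})$ with $t<T$ and $k<K$, or with $(t,k)=(T,0)$. Its *level* is $tK+k$.

*Step 1: a coordinate that records the history.* We construct smooth functions $\psi_l$ with $\frac14\le\psi_l''\le\frac34$ and the following property. When FedMoSWA is run on the losses $\psi_l(\zeta)$, the iterates $\zeta_{l,\nu}$ of each client are distinct at distinct nodes.

Start from $\psi_l=\zeta^2/4$, and suppose that the property holds up to some level. Add small smooth bumps that change $\psi'_l(\zeta_{l,\nu})$ at that level by free parameters $\epsilon_{l,\nu}$ and vanish near all earlier iterates of client $l$. The iterates up to that level are unchanged.

An iterate at the next level, with parent $\nu$, is affine in these parameters. Its linear part is $-\eta_k\epsilon_{l,\nu}$ within a round, and $-\frac{\alpha\eta_{K-1}}s\sum_{l'\in S_t}\epsilon_{l',\nu}$ at the start of a new round. For each client, these linear forms are nonzero and pairwise distinct. Small parameters outside finitely many hyperplanes therefore extend the property by one level.

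*Step 2: the losses.* For each $l$, choose smooth cutoffs $0\le\chi_{l,\nu}\le1$ with disjoint compact supports, equal to $1$ near $\zeta_{l,\nu}$. At each node with $t<T$, diagonalize
$$H_{l,\nu}-\tfrac12I=\sum_{r=1}^2b_{l\nu r}\,o_{l\nu r}o_{l\nu r}^\top,\qquad|b_{l\nu r}|<\tfrac12.$$
Define
$$f_l(\theta)=\psi_l(\zeta)+\frac{\|x\|^2}4+\epsilon^2\sum_{\nu:\,t<T}\chi_{l,\nu}(\zeta)\sum_rb_{l\nu r}\Big(1-\cos\frac{\langle o_{l\nu r},x\rangle}\epsilon\Big),$$
$$\phi_l(\theta)=\frac\epsilon2\sum_{\nu:\,t=0}\chi_{l,\nu}(\zeta)\sin\frac{\langle\mathbf e_1,x\rangle}\epsilon+\frac\epsilon2\sum_{\nu:\,t=T}\chi_{l,\nu}(\zeta)\sin\frac{\langle o,x\rangle}\epsilon.$$
The $xx$-block of $\nabla^2f_l$ has its spectrum in a fixed compact subset of $(0,1)$. The mixed block is $O(\epsilon)$, and the $\zeta\zeta$-entry is $\psi_l''+O(\epsilon^2)$, uniformly in $\theta$. Fix $\epsilon$ so small that the whole spectrum stays in a compact subset of $(0,1)$ and $\|\nabla\phi_l\|\le1$.

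A sample of client $l$ is a pair $(l,z)$, where $z$ is a uniform sign. Its loss is $f_l-\sigma_0z\phi_l$. The Hessian of $\phi_l$ is bounded. So for small $\sigma_0$ these losses are convex and $1$-smooth, with gradient variance at most $\sigma_0^2$.

*Step 3: the error.* At $\sigma_0=0$, the iterates are $(\zeta_{l,\nu},0)$. At these points the Hessian of $f_l$ is block diagonal, with $xx$-block $H_{l,\nu}$ when $t<T$.

Differentiate the algorithm with respect to $\sigma_0$ at zero. The $x$-components of the derivative solve (2)–(3). The source is $-\frac12\bar z_{\mathcal B}\mathbf e_1$ in round $0$ and zero afterwards, where $\bar z_{\mathcal B}$ is the mean sign in the batch. Given $\omega$, the product $\bar z_{\mathcal B}\sum_{l,j}z_{lj}$ has mean $1$. By linearity,
$$\mathbb E[F(\theta_T)-\hat F(\theta_T)]=\frac{\sigma_0}{mn}\sum_{l,j}\mathbb E[z_{lj}\phi_l(\theta_T)]=\frac{\sigma_0^2}{4mn}\|\mathbb Ex_T\|+O(\sigma_0^3),$$
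with $x_T$ as in Lemma 6. For small $\sigma_0$, this is at least $\sigma_0^2\lambda_1^T/(8mn)$.

Replacing $\ell$ by $\varkappa^2\ell(\cdot/\varkappa)$, with $\varkappa=\sigma/\sigma_0$, preserves convexity and smoothness. It multiplies both the variance and the error by $\varkappa^2$. The theorem follows with any $\lambda\in(1,\lambda_1)$. ∎

## D Generalization Analysis under the Non-convex Setting

**Proof of Theorem 3.** For FedSWA, omit all controls below. Since $h\le a\le A/T$,
$$\varrho:=e^h\sum_{j<T}(2he^h)^j=1+O_A(1/T).$$
Put $a'=\varrho a$. The coefficients of the polynomial $\Phi_T$ lie between $0$ and those of $(1+2a)^T-1$. Hence $\Phi_T(a')-\Phi_T(a)=O_A(1/T)$.

By (2), (3) and the discrete Grönwall inequality,
$$|y_{l,k}|\le\Big(|x|+h|c_l|+h|v|+h\sum_{k'}\pi_{k'}|\xi_{l,k'}|\Big)\prod_{k'<k}(1+\eta_{k'}).$$
Using $\sum_k\eta_k\prod_{k'<k}(1+\eta_{k'})\le e^h-1$, we obtain
$$\sum_k\pi_k|g_{l,k}|\le e^h\Big(|x|+h|c_l|+h|v|+\sum_k\pi_k|\xi_{l,k}|\Big).\tag{17}$$
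Under Option I we also have $|\hat c_l|\le|x|+|\xi_{l,*}|$.

*First moment.* Let $D_t$ be the largest value, over rounds up to $t$, of the two quantities $\frac1m\sum_{l,k}\pi_k\mathbb E|g_{l,k}|$ and $\frac1m\sum_l\mathbb E|\hat c_l|$. Put $D_{-1}=0$. Both $\frac1m\sum_l\mathbb E|c_{l,t}|$ and $\mathbb E|v_t|$ are at most $D_{t-1}$. By (4) and (17),
$$D_t\le e^h\Big(\frac\sigma{mn}+\max_{r\le t}\mathbb E|x_r|+2hD_{t-1}\Big).$$
Therefore $D_t\le\varrho\big(\frac\sigma{mn}+\max_{r\le t}\mathbb E|x_r|\big)$ for $t<T$.

In (8), the quantities $|G_{l,r}|$ and $|\hat c_{l,r}|$ are independent of $S_r,S_{r+1},\dots$. Under Option II, the total coefficient of $G_{l,r}$ inside the square bracket is nonnegative and has mean $\kappa_{t-1-r}$. Under Option I, the two coefficients have absolute values summing to at most $2$. Thus
$$\mathbb E|x_t|\le a\sum_{r<t}\kappa_{t-1-r}D_r.$$
Induction gives
$$\mathbb E|x_t|\le\frac\sigma{mn}\Phi_t(a')\qquad(t\le T).\tag{18}$$

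*Second moment.* Let
$$\Sigma_t=\frac1s\sum_{r<t}\sum_{l\in S_r}\max\{|G_{l,r}|,|\hat c_{l,r}|\},\qquad\hat q=\frac1s\sum_{r<T}I_rq_r.$$
Each stored client control is used at most once, so $\frac1s\sum_{r<t}\sum_{l\in S_r}|c_{l,r}|\le\Sigma_{t-1}$. Unrolling $v$ also gives $\sum_{r<t}|v_r|\le\Sigma_{t-1}$. By (17),
$$\Sigma_t\le e^h\Big(\sum_{r<t}|x_r|+\sigma\hat q+2h\Sigma_{t-1}\Big).$$
Since (8) gives $|x_t|\le2a\Sigma_t$, we get $|x_t|\le2a'(\sum_{r<t}|x_r|+\sigma\hat q)$. Hence $|x_T|\le2a'e^{2a'T}\sigma\hat q$.

Independence across rounds and (4) give $\mathbb E\hat q^2\le\frac{4T^2}{mn}\big(\frac1{mn}+\frac1{sT}\big)$. Therefore
$$\mathbb E\|x_T\|^2=\frac{\sigma^2}{mn}\,O_A\Big(\frac1{mn}+\frac1T\Big).$$
The first term in Lemma 1 is at most $\sigma\mathbb E|x_T|$. Together with (18), this proves the upper bound.

*Lower bound.* Translate so that $\theta_0=0$. Consider the scalar loss $\ell(\theta;z)=\frac H2\theta^2-\sigma z\theta$, where $z$ is a uniform sign. The iterates are linear in the signs. As in Step 3 of Appendix C,
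$$\mathbb E[F(\theta_T)-\hat F(\theta_T)]=\frac{\sigma^2}{mn}\mathbb Ex_T,\tag{19}$$
where $x$ now solves (2)–(3) with the constant curvature $H$ and all $\xi=-1$.

Take $H=-1$. The first-moment argument applies with $1$ in place of $\sigma/(mn)$, and gives $D:=D_{T-1}=O_A(1)$. By (2), $-\mathbb E\bar G_t\ge1+\mathbb Ex_t-3hD$. For FedSWA and Option II, (8) then yields
$$\mathbb Ex_t\ge a\sum_{r<t}\kappa_{t-1-r}(1-3hD+\mathbb Ex_r).$$
By induction, $\mathbb Ex_T\ge(1-3hD)\Phi_T(a)=\Phi_T(a)-O_A(1/T)$. ∎

**The examples after Theorem 1.** Take $H=\mu>0$ in (19). The state $(1/\mu,0,0)$ is a fixed point, so Lemma 4 gives $\mathbb Ex_T\to1/\mu$. The error therefore tends to $\sigma^2/(\mu mn)$. For $H=0$, (8) gives $\mathbb Ex_T\ge a(T-1/\gamma)$, which is at least $aT/2$ when $T\ge2/\gamma$.
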